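# Gauss-Newton scheme without norms: worst-case guarantees for underdetermined systems

Claude

*Autonomous unpublished manuscript*

The global efficiency of the modified Gauss-Newton method depends on two norms, which the user must supply. We show how to dispense with this information. Assume that the Jacobian is Lipschitz continuous and uniformly non-degenerate on the whole space in some unknown pair of norms, which after normalization lie within a known factor $\rho$ of the standard ones. We construct a randomized scheme whose number of evaluations is at most the residual-based Gauss-Newton estimate in the best such pair, times a logarithmic factor, plus an additive term. For Euclidean pairs this term is polynomial in the dimension $n$ and in the logarithms of the other parameters. For arbitrary pairs it is exponential in $n$. For arbitrary pairs we also recover the distance-based estimate up to a polynomial factor. No bound on the size of the Jacobian is needed. If such a bound is available and the pair is Euclidean, the arithmetic cost per evaluation is polynomial in it and in the same quantities. Every deterministic scheme needs $\Omega(\rho^{1/12})$ evaluations already for one equation in three unknowns.

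**Keywords:** systems of nonlinear equations, Gauss-Newton method, choice of norms, randomized methods, complexity bounds.

**AMS Subject Classification:** 65H10; 65K05; 65Y20; 90C26

## 1 Introduction

**Motivation.** Consider the system

$$F(x)=0,\qquad F:R^n\to R^m,\quad m\le n. \tag{1}$$

Fix a norm in each space. Suppose that $F'$ is Lipschitz continuous with constant $L$ and that $\sigma_{\min}(F'(x)^*)\ge\sigma>0$. Let $D$ be the distance from the starting point $x_0$ to the solution set, and put

$$\kappa=\frac{L\|F(x_0)\|}{\sigma^2},\qquad \zeta=\frac{LD}{\sigma}. \tag{2}$$

Nesterov [14] proved that his modified Gauss-Newton scheme enters the region of quadratic convergence within $1+\min\{2\kappa,6\zeta^2\}$ iterations. For Euclidean norms and large dimension, the order $\kappa$ is optimal among methods of Gauss-Newton type [17].

These estimates hold in any norms, and Section 5.1 of [14] proposes to use this freedom for making the constants small. The possible gain is unbounded. However, the good norms depend on the global behavior of $F$, and a black box does not report them. For $m=n$ one can rely on the affine invariance of the Newton direction [2]. For $m<n$ the norm selects the direction itself. In practice one uses scaling rules such as that of [13], which come with no comparison to the best norms.

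In this paper we ask whether the guarantees of the best norms can be obtained without knowing them. There are two obstacles. First, the norm of the residual is unknown and the Jacobian is unbounded, so there is no fixed well-behaved merit function to minimize. Second, good norms cannot be averaged. The function $Mx^{(1)}x^{(2)}$ has zero curvature along both axes and curvature of order $M$ along the diagonal.

Our main observation is that the second obstacle is essentially confined to quadratic functions. If a *third* difference of $F$ is large in the norms we are using, then we can compute a convex inequality which separates these norms from all good ones. Only an absolute constant is lost in this step. If no such difference is found, then one quadratic model of $F$ remains accurate for many iterations.

Call a pair of norms *admissible* if one can take $L=\sigma=1$ on the whole space. This is only a normalization. Multiplying the two norms by $L/\sigma$ and $L/\sigma^2$ makes the pair admissible and gives $\|F(x_0)\|=\kappa$, $D=\zeta$. Assume that some admissible pair lies within a known factor $\rho$ of the standard norms, with $\kappa\ge1$. Put $P=O\big(n\ln\frac{n\rho\kappa}{\epsilon\beta}\big)$. With probability $1-\beta$, our scheme finds a point with residual at most $\epsilon$ after

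$$O(\kappa\ln P)+P^{O(1)}$$

evaluations if this pair is Euclidean, and after $O(\kappa\ln P)+9^nP^{O(1)}$ evaluations in general. For arbitrary pairs, a variant needs $\zeta^2P^{O(1)}$ evaluations, where $\zeta\ge1$ replaces $\kappa$ in $P$. Thus the dependence on $\rho$ is polylogarithmic. No deterministic scheme has this property.

The closest earlier results concern minimization. Cutting planes in the space of diagonal preconditioners were used in [10] for strongly convex functions. Preconditioners for convex problems are learned online in [4], and adaptive preconditioning of non-convex problems is studied in [6, 8]. We know of no earlier bound of the above type for systems with two unknown norms.

Several of our tools have known prototypes. Lemma 2.2 is a constructive relative of the Zygmund estimates obtained from Gaussian semigroups [12], and its restart rule follows the scaling argument of [16]. A logarithmic loss in quadratic approximation appears in [1]. Quadratic models of equations go back to [15], their reuse over many steps to [3], and the elimination of hypotheses is the halving idea of [11].

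**Contents.** In Section 2 we study third differences and define the iterate. In Section 3 we present the process for a finite family of norms and bound its complexity. In Section 4 we derive the bounds for Euclidean and for arbitrary norms. Section 5.1 contains the lower bound for deterministic schemes. In Section 5.2 we discuss the arithmetic cost and the limitations of our results.

**Notation.** The standard Euclidean norm is $|\cdot|$. One *evaluation* returns $F(x)$ and $J(x)=F'(x)$. We use exact real arithmetic and exact Gaussian sampling. We write $\Delta_aG(y)=G(y+a)-G(y)$.

A *pair* $\nu$ consists of a norm on $R^n$ and a norm on $R^m$. Both, and the induced operator norm, are denoted by $\|\cdot\|_\nu$. Their duals are $p_\nu$ and $q_\nu$. The pair has *distortion* at most $\rho$ if $\rho^{-1}|\cdot|\le\|\cdot\|_\nu\le\rho|\cdot|$ in both spaces. It is *smooth* if

$$\|J(x)-J(y)\|_\nu\le\|x-y\|_\nu\qquad\forall x,y\in R^n.$$

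A point $x$ is *degenerate* for $\nu$ if $p_\nu(J(x)^T\lambda)<q_\nu(\lambda)$ for some $\lambda$. Thus a pair is admissible when it is smooth and has no degenerate points.

Our parameters are $\rho\ge2$, $\kappa\ge1$, $\epsilon,\beta\in(0,1)$, and the number $N$ of pairs under consideration. Put

$$\Lambda=C_0+\ln\frac{n\rho\kappa\ln(3N)}{\epsilon\beta},\qquad P=n\Lambda. \tag{3}$$

The letters $C$ and $c$ denote positive absolute constants. The absolute constant $C_0$ is large enough for $P$ to absorb the other ones. A quantity is *polynomial* if it is at most $P^C$.

We use polynomially many independent samples for two purposes:

- to estimate the mean of a variable of polynomial variance, with any prescribed inverse-polynomial accuracy (by the median of means);
- to observe an event whose probability exceeds a prescribed inverse polynomial.

Each such use can be made to fail with conditional probability at most $e^{-P^2}$. The lemmas are stated on the event that no failure occurs.

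## 2 Norm-free Gauss-Newton iterate

**Assumption 2.1** There exists a smooth pair of distortion at most $\rho$.

In this section we fix a *current* pair of distortion at most $\rho$, which need not be smooth. Its norms $\|\cdot\|$ and their duals $p,q$ carry no index. By Assumption 2.1, $J$ is $\rho^6$-Lipschitz in this pair. We also fix a Euclidean norm $|\cdot|_2$ on $R^n$ with

$$|h|_2\le\|h\|\le\sqrt n\,|h|_2, \tag{4}$$

and use coordinates that are orthonormal for it. For any pair $\nu$ put $R_\nu=\max\{|v|_2:\|v\|_\nu\le1\}$.

For $\|a_1\|,\|a_2\|,\|a_3\|\le r$, the *strength* of the third difference $\Delta_{a_1}\Delta_{a_2}\Delta_{a_3}F(y)$ is its norm divided by $r^2$. Strengths never exceed $2\rho^6$. Put $c_0=2\cdot10^{-12}$ and $Z=64/c_0$. A *witness* is a third difference of strength at least $Z$.

**LEMMA 2.2** *From a witness, polynomially many evaluations produce $\ell\in R^n$ and $\lambda\in R^m$ with $p(\ell)=q(\lambda)=1$ such that every smooth pair $\nu$ satisfies*

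$$p_\nu(\ell)^2\le\frac18\Big(q_\nu(\lambda)+\frac{R_\nu^2}{n}\Big). \tag{5}$$

*Proof* Let $M\ge Z$ be the strength. Replacing $F$ by $F(y+r\,\cdot)/r^2$ preserves strengths and smoothness, so we may assume $y=0$ and $r=1$. Choose $\lambda$ with $q(\lambda)=1$ so that the function

$$\Phi(y)=M^{-1}\langle\lambda,\Delta_{a_1}\Delta_{a_2}\Delta_{a_3}F(y)\rangle$$

satisfies $|\Phi(0)|=1$. Let $\Psi$ be $\Phi$ clipped to $[-2,2]$.

Call a third difference of strength above $2M$ an *improvement*. In particular, any point with $\Psi\ne\Phi$ gives one. We sample each random third difference used below polynomially many times. If an improvement appears, we restart with it. This happens $O(\ln\rho)$ times. Hence we may assume that each of these differences is an improvement with probability at most $\pi$, where $\pi$ is an inverse polynomial chosen last.

Put $\tau=10^{-5}n^{-2}$. For $\Sigma\succeq\tau I$ and $\xi\sim\mathcal N(0,\Sigma)$ denote

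$$g(y)=E\,\Psi(y+\xi),\qquad W(\Sigma)=g(0),\qquad A(\Sigma)=g''(0).$$

Differentiating the Gaussian density shows that the $k$th derivative of $g$ has Euclidean norm at most $C\tau^{-k/2}$ for $k\le4$. Therefore, for $B\succeq0$,

$$\big|W(\Sigma+B)-W(\Sigma)-\tfrac12\langle A(\Sigma),B\rangle\big|\le C\tau^{-2}(\operatorname{tr}B)^2. \tag{6}$$

Both $W(\Sigma)$ and $A(\Sigma)=E[\Psi(\xi)(\Sigma^{-1}\xi\xi^T\Sigma^{-1}-\Sigma^{-1})]$ can be estimated by sampling.

*1. For a small covariance, $W$ is not small.* Let $\xi\sim\mathcal N(0,\tau I)$. By (4) and Markov's inequality, $\|\xi\|>1/8$ has probability at most $6.4\cdot10^{-4}$. The number $\Delta_\xi^3\Phi(0)$ is a signed sum of eight values of $M^{-1}\langle\lambda,\Delta_\xi^3F\rangle$. So, outside an event of probability $10^{-3}$,

$$|\Psi(3\xi)-3\Psi(2\xi)+3\Psi(\xi)-\Phi(0)|\le16\|\xi\|^2\le\tfrac14.$$

The left-hand side never exceeds 15. Thus $|W(9\tau I)-3W(4\tau I)+3W(\tau I)|\ge0.7$, and one of these three values has modulus at least $0.1$. Estimating them, and changing the sign of $\lambda$ if necessary, we find $\Sigma_0\succeq\tau I$ with $W(\Sigma_0)\le-0.09$.

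*2. For a large covariance, $W$ is small.* Put $X=\sum_ia_ia_i^T$, and let $\Sigma\succeq\tau I+10^{10}X$. Let $w$ run over the $10^6$ sums $i_1a_1+i_2a_2+i_3a_3$ with integers $0\le i_j<100$. By telescoping,

$$\sum_w\Phi(y+w)=M^{-1}\langle\lambda,\Delta_{100a_1}\Delta_{100a_2}\Delta_{100a_3}F(y)\rangle.$$

In the absence of improvements, the average of $\Psi(\xi+w)$ over $w$ therefore has modulus at most $0.02$. Since $|\Sigma^{-1/2}w|_2\le2\cdot10^{-3}$, the laws of $\xi+w$ and $\xi$ are within total variation $10^{-3}$. For small $\pi$ we get $|W(\Sigma)|\le0.04$.

*3. In between, there is an almost positive semidefinite Hessian.* Put $\eta=c_0/(24n)$. For $j=0,\dots,j_*-1$ define

$$\Sigma_{j+1}=\Sigma_j+\frac{10^{10}}{j_*}\big(X+\mu\hat A_j^-\big).$$

Here $\hat A_j=\hat A_j^+-\hat A_j^-$ is a symmetric estimate of $A(\Sigma_j)$, with error at most $\eta$, split into its positive and negative parts. The coefficient is $\mu=C/(\tau\eta^2)$.

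The traces of the matrices $X+\mu\hat A_j^-$ have a polynomial bound independent of $j_*$. By Steps 1 and 2, $W(\Sigma_{j_*})-W(\Sigma_0)\ge0.05$. Choose the polynomial $j_*$ and the accuracy of the estimates so that the remainders in (6) and the estimation errors contribute at most $0.02$ to this difference. Then for some $j$ the matrix $\hat A=\hat A_j$ satisfies

$$\langle\hat A,X\rangle-\mu\|\hat A^-\|_F^2\ge3c_0.$$

Since $\langle\hat A,X\rangle\le C/\tau$, our choice of $\mu$ gives $\|\hat A^-\|_F\le\eta$. Also $\langle\hat A^+a,a\rangle\ge c_0$ for some $a\in\{a_1,a_2,a_3\}$. Put $\ell_0=\hat A^+a/\langle\hat A^+a,a\rangle^{1/2}$ and $A=A(\Sigma_j)$. Then

$$p(\ell_0)^2\ge c_0,\qquad \langle\ell_0,v\rangle^2\le\langle\hat A^+v,v\rangle\le\langle Av,v\rangle+2\eta|v|_2^2\quad\forall v. \tag{7}$$

*4. This Hessian is small in every smooth pair.* Let $\xi\sim\mathcal N(0,\Sigma_j)$, $|v|_2=1$ and $s^2\le\tau$. The density ratio of $\xi\pm sv$ to $\xi$ has second moment at most $e^{s^2/\tau}$. By the Cauchy-Schwarz inequality, $\Psi\ne\Phi$ at each of the points $\xi\pm sv$ with probability at most $2\sqrt\pi$. This holds for all $v$, with no further sampling.

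If $\nu$ is smooth, then $|\Delta_{sv}^2\Phi|\le8q_\nu(\lambda)s^2\|v\|_\nu^2/M$ everywhere. Also $|\Delta_{sv}^2\Psi|\le8$. Expanding $g(sv)+g(-sv)-2g(0)$, we obtain

$$\langle Av,v\rangle\le\frac8Mq_\nu(\lambda)\|v\|_\nu^2+\frac{40\sqrt\pi}{s^2}+\frac{Cs^2}{\tau^2}.$$

Choose $s$, and then $\pi$, so that the last two terms sum to at most $\eta$. By homogeneity and (7),

$$p_\nu(\ell_0)^2\le\frac8Zq_\nu(\lambda)+3\eta R_\nu^2=\frac{c_0}8\Big(q_\nu(\lambda)+\frac{R_\nu^2}n\Big).$$

It remains to take $\ell=\ell_0/p(\ell_0)$. □

Let us now see what follows from the absence of witnesses. We call an inequality *certified* if, whenever it is violated, polynomially many evaluations produce a witness.

**LEMMA 2.3** *Let $0\le j\le k$ be integers with $k$ polynomial, let $\|h\|\le r$, and let $\|y'-y\|\le2^kr$. Then the following inequality is certified:*

$$\|2^{-j}\Delta_{2^jh}J(y')-\Delta_hJ(y)\|\le10Z(k+1)r. \tag{8}$$

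*Proof* We derive (8) from an explicit polynomial list of bounds of the form "strength at most $Z$". If (8) fails, we evaluate the list.

First we show that

$$\|\Delta_a\Delta_bJ(y)\|\le10Zr\qquad\text{for }\|a\|,\|b\|\le r. \tag{9}$$

Take $v$ with $\|v\|=r$ on which this operator attains its norm. Put $D_v=\Delta_v-\frac12\Delta_v^2$. Then

$$(2D_{v/2}-D_v)F(y)=\tfrac32\Delta_{v/2}^3F(y)+\tfrac12\Delta_{v/2}^3F(y+v/2).$$

Summing over $i$ dyadic levels gives $\|2^iD_{v/2^i}F(y)-D_vF(y)\|\le Zr^2$. For $2^i\ge\rho^6$, the Lipschitz bound on $J$ gives $\|2^iD_{v/2^i}F(y)-J(y)v\|\le r^2$. Hence $\|J(y)v-D_vF(y)\|\le2Zr^2$.

We apply this at the four points involved in (9). Since $D_vF(y)=\frac32\Delta_vF(y)-\frac12\Delta_vF(y+v)$, we also have $\|\Delta_a\Delta_bD_vF(y)\|\le2Zr^2$. Together these bounds prove (9).

Next, $\Delta_{2h}=2\Delta_h+\Delta_h^2$. By (9), consecutive terms of the sequence $2^{-i}\Delta_{2^ih}J$ differ by at most $5Zr$. We pass to level $i=k$ at both $y$ and $y'$, at a total cost of at most $10Zkr$. At this level the two values differ by at most $10Zr$, again by (9). □

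In the next lemma, $Q$ is a linear map which takes $h\in R^n$ to an $m\times n$ matrix $Qh$.

**LEMMA 2.4** *There are an absolute constant $C_1$ and a number $\omega=O(\ln P)$ with the following property. Put $T=\lceil P^{C_1+2}\rceil$. Given a center $\bar x$ and a scale $r>0$, at most $P^{C_1}$ evaluations produce either a witness or a map $Q$, called a model, such that:*

*1) For $\|h\|\le r$, the matrix $Qh$ is within $3r$ of the closed convex hull of $\{\Delta_hJ(y):y\in R^n\}$.*

*2) For $\|x-\bar x\|\le Tr$ and $\|h\|\le r$, the inequality*

$$\|J(x+h)-J(x)-Qh\|\le\tfrac12\omega r \tag{10}$$

*is certified.*

*3) For the same $x$, and any piecewise linear path $h(t)$, $0\le t\le t_1\le1$, with $h(0)=0$ and $\|h'\|\le r$, the inequality*

$$\Big\|F(x+h(t_1))-F(x)-\int_0^{t_1}\big(J(x)+Qh(t)\big)h'(t)\,dt\Big\|\le\omega r^2 \tag{11}$$

*is certified.*

*Proof* Rescale so that $\bar x=0$ and $r=1$. Put $\delta=\rho^{-6}$. Define a rough model and its error by

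$$Q_0e_i=\delta^{-1}\Delta_{\delta e_i}J(0),\qquad \mathcal E(y)=J(y)-J(0)-Q_0y.$$

We claim that $\|\mathcal E(y)\|\le P^6$ is certified for $|y|_2\le3P^4$. Rounding $y$ towards zero to the lattice of mesh $\delta$ changes $\mathcal E$ by at most $2n^{3/2}$. By binary expansion, the rounded point is a sum of $O(n\Lambda)$ vectors $\pm2^j\delta e_i$, whose lengths add up to at most $3\sqrt nP^4$. By (8) with $k=O(\Lambda)$, each of them changes $\mathcal E$ by at most $CZ\Lambda\sqrt n\,2^j\delta$. The total is at most $CZP^5$, which proves the claim.

Let $G(y)=\mathcal E(y)$ if $\|\mathcal E(y)\|\le P^6$, and $G(y)=0$ otherwise. Let $\xi\sim\mathcal N(0,P^6I)$. The event $|\xi|_2>3P^4$ has probability at most $e^{-2P^2}$. Hence sampling either gives a witness or ensures that $G(\xi)\ne\mathcal E(\xi)$ has probability at most $P^{-16}$.

The function $h\mapsto E\,G(\xi+h)$ has second derivative of norm at most 2. Its derivative at zero is $h\mapsto P^{-6}E[G(\xi)\langle\xi,h\rangle]$. We estimate this derivative by a map $Q_1$ with error at most 1, and put $Q=Q_0+Q_1$. The cost of these operations defines $C_1$.

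For $\|h\|\le1$, the random matrix $Y=Q_0h+\Delta_hG(\xi)$ satisfies $\|Qh-EY\|\le2$. Any two of its values differ by at most $4P^6$. By the change of density used in Lemma 2.2, $Y=\Delta_hJ(\xi)$ with probability at least $1-3P^{-8}$. Consequently,

$$\big\|Qh-E[\Delta_hJ(\xi)\mid\mathcal A]\big\|\le3 \tag{12}$$

for every event $\mathcal A$ of probability at least $1-P^{-7}$ on which $Y=\Delta_hJ(\xi)$. This proves 1).

Put $k=\lceil\log_2(T+3P^5)\rceil$ and $\omega=20Z(k+1)+6$. If (10) fails, then by (12) the event

$$\|\Delta_hJ(\xi)-\Delta_hJ(x)\|>10Z(k+1)$$

has probability at least $P^{-7}-3P^{-8}$. Sampling finds such a $\xi$ with $|\xi|_2\le3P^4$. It violates (8) with $j=0$, which proves 2).

Finally, let $e(t)$ be the vector in (11) with $t$ in place of $t_1$. Then $e'(t)=(\Delta_{h(t)}J(x)-Qh(t))h'(t)$. If (11) fails, bisection maintains an interval on which the increment of $e$ has norm greater than $\omega$ times its length. Somewhere in this interval, the left-hand side of (10) exceeds $\omega$. As a function of $t$, that side is Lipschitz with constant $O(n\rho^6+P^3)$. After $O(\Lambda)$ bisections, (10) is therefore violated at an endpoint. □

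We can now define the iterate. Put $r_0=1/(16\omega)$. Let $Q$ be a model with center $\bar x$ and scale $r\le r_0$. Let $\|x-\bar x\|\le Tr$, and let $w$ be a desired change of the residual, with $\|w\|\le r/4$. Take a positive integer $\bar k\ge16r\|Q\|$. Starting from $h_0=0$, compute for $i=0,\dots,\bar k-1$

$$\boxed{\;d_i\in\operatorname{Arg}\min_d\{\|d\|:(J(x)+Qh_i)d=w\},\qquad h_{i+1}=h_i+d_i/\bar k.\;} \tag{13}$$

We stop early if the linear system has no solution of norm at most $r$. The new point is $x_+=x+h_i$, where $i$ is the last index reached. Note that (13) uses no evaluations.

**LEMMA 2.5** *The iterate has one of three outcomes.*

- *Success: $\|F(x_+)-F(x)-w\|\le r/8$ and $\|x_+-x\|\le r$. The cost is one evaluation.*
- *A witness, at polynomial cost.*
- *Degeneracy: we obtain $\lambda$ with $q(\lambda)=1$ and $p(J(x_+)^T\lambda)<1/2$. In this case $F(x_+)$ is within $r/8$ of the segment $[F(x),F(x)+w]$.*

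*Proof* Let $h(t)$ interpolate the points $h_j$ at the times $j/\bar k$, up to $t_1=i/\bar k$. The integrand in (11) differs from $w$ by at most $\|Q\|r^2/\bar k\le r/16$. Evaluate at $x_+$ and check (10) and (11). A violation gives a witness. Otherwise

$$\|F(x_+)-F(x)-t_1w\|\le r/8.$$

If $t_1=1$, this is a success. If we stopped early, put $B=J(x)+Qh_i$. By separation there is $\lambda$ with $q(\lambda)=1$ and $r\,p(B^T\lambda)<\langle\lambda,w\rangle\le r/4$. Now (10) gives $p(J(x_+)^T\lambda)<\frac14+\frac1{32}$. □

## 3 Norm-free Gauss-Newton process

Let $\mathcal P$ be a family of $N$ pairs of distortion at most $\rho$. The method keeps a set $V\subseteq\mathcal P$ of surviving pairs. The current pair is defined through its dual norms:

$$p(s)^2=\frac1{|V|}\sum_{\nu\in V}p_\nu(s)^2,\qquad q(\lambda)^2=\frac1{|V|}\sum_{\nu\in V}q_\nu(\lambda)^2. \tag{14}$$

Its distortion is at most $\rho$. By John's theorem [9], there are positive definite matrices $H_\nu$ and $S_\nu$ with

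$$p_\nu(s)^2\le\langle H_\nu s,s\rangle\le n\,p_\nu(s)^2,\qquad q_\nu(\lambda)^2\le\langle S_\nu\lambda,\lambda\rangle\le n\,q_\nu(\lambda)^2.$$

Let $H$ and $S$ be their averages over $V$. Then $|h|_2=\langle H^{-1}h,h\rangle^{1/2}$ satisfies (4), and

$$\frac1{|V|}\sum_{\nu\in V}R_\nu^2\le\frac1{|V|}\sum_{\nu\in V}\operatorname{tr}(H^{-1}H_\nu)=n. \tag{15}$$

Denote $F_0=F(x_0)$. A *checkpoint* is a couple $(x,t)$ with

$$|F(x)-tF_0|\le\min\{\epsilon,\,r_0/(8\rho)\}.$$

At a checkpoint, $\|F(x)-tF_0\|\le r_0/8$ in every possible current pair. So the progress it records survives a change of norms.

> **Norm-free Gauss-Newton method** (16)
>
> **Initialization:** Put $V=\{\nu\in\mathcal P:\|F_0\|_\nu\le\kappa\}$. The first checkpoint is $(x_0,1)$.
>
> **Epoch:** Let $(x,t)$ be the last checkpoint. Stop if $t=0$ or $V=\emptyset$. Define the current pair by (14).
>
> 1. Build a model with center $x$ and scale $r_0$. Repeat $T$ times: set $t:=\max\{0,t-r_0/(8\kappa)\}$, and replace $x$ by the iterate (13) with $w=tF_0-F(x)$.
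> 2. For $r=r_0/2,r_0/4,\dots$, build a model with center $x$ and scale $r$, and perform one iterate with $w=tF_0-F(x)$. The epoch ends when $(x,t)$ is a checkpoint.
>
> **Failure:** Abandon the epoch as soon as a witness or a degeneracy appears.
>
> - After a witness, apply Lemma 2.2 and remove from $V$ all pairs violating (5).
> - After a degeneracy, remove all pairs with $p_\nu(J(x_+)^T\lambda)<q_\nu(\lambda)$.

**LEMMA 3.1** *The number of failures is at most $1+\frac83n^2\ln(Nn\rho^4)$.*

*Proof* Consider a witness. The average of $q_\nu(\lambda)$ over $V$ is at most $q(\lambda)=1$. By (5) and (15), the surviving pairs contribute at most $|V|/4$ to the sum $\sum_{\nu\in V}p_\nu(\ell)^2=|V|$. So the removed pairs contribute at least $3|V|/4$ to $\langle\mathbf H\ell,\ell\rangle\le n|V|$, where $\mathbf H=\sum_{\nu\in V}H_\nu$.

The matrix $\mathbf H$ decreases in the semidefinite order. Hence its determinant is multiplied by at most $1-3/(4n)$.

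After a degeneracy, the survivors satisfy $\sum q_\nu(\lambda)^2\le|V|\,p(J(x_+)^T\lambda)^2\le|V|/4$. The same argument then applies to $\mathbf S=\sum_{\nu\in V}S_\nu$.

While $V\ne\emptyset$, the eigenvalues of both matrices in the original coordinates lie in $[\rho^{-2},Nn\rho^2]$. The bound follows. □

**THEOREM 3.2** *Let Assumption 2.1 hold. With probability at least $1-\beta$, method (16) stops after at most*

$$C\kappa\ln P+P^C\ln(2N) \tag{17}$$

*evaluations, with one of two results:*

- *a point $x$ with $|F(x)|\le\epsilon$;*
- *for every smooth pair $\nu\in\mathcal P$ with $\|F_0\|_\nu\le\kappa$, a point degenerate for $\nu$.*

*In particular, the first result occurs if one of these pairs is admissible.*

*Proof* For $\nu\in V$ we have $|\langle\lambda,F_0\rangle|\le\kappa q_\nu(\lambda)$ for all $\lambda$. Hence $\|F_0\|\le\kappa$ in the current pair.

In Step 1, the inequality $\|F(x)-tF_0\|\le r_0/8$ implies $\|w\|\le r_0/4$ after the update of $t$, and a successful iterate restores it. All iterates stay within $Tr_0$ of the center. In Step 2, the iterate at scale $r$ starts with $\|w\|\le r/4$ and ends with error at most $r/8$. Thus Lemma 2.5 always applies, and Step 2 ends after $O(\Lambda)$ scales.

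By the choice of $T$, a completed epoch costs at most $2T$ evaluations. There are at most $1+8\kappa/(Tr_0)$ such epochs, so together they cost at most $2T+256\omega\kappa$. A failed epoch has polynomial cost. Lemma 3.1 now gives (17).

Within this budget, sampling is used at most $P^C(\kappa+\ln 2N)$ times. By (3), the probability of any sampling failure is at most $\beta$.

By Lemma 2.2, a witness never removes a smooth pair. If $V$ becomes empty, every smooth pair in it was therefore removed at a point degenerate for that pair. □

Suppose that all pairs share the norm on $R^m$. Then Lemma 2.5 shows that the reported degenerate points have residuals within distance 1 of the segment $[0,F_0]$. In this case non-degeneracy is needed only at such points.

## 4 Global complexity bounds

Admissibility is stable under bounded changes of the norms. Let $\nu$ be admissible, and let $\nu'$ satisfy

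$$4\|x\|_\nu\le\|x\|_{\nu'}\le8\|x\|_\nu\ \text{ on }R^n,\qquad 8\|u\|_\nu\le\|u\|_{\nu'}\le16\|u\|_\nu\ \text{ on }R^m. \tag{18}$$

In the pair $\nu'$ we have $L\le16/4^2=1$ and $\sigma\ge8/8=1$. So $\nu'$ is admissible as well. This allows us to pass from finite families to infinite ones.

**THEOREM 4.1** *Let $\nu$ be an admissible pair of distortion at most $\rho$. Put $\kappa=\max\{1,\|F_0\|_\nu\}$ and $P=n\big(C_0+\ln\frac{n\rho\kappa}{\epsilon\beta}\big)$. There are methods, given only $x_0,\rho,\epsilon,\beta$, which with probability at least $1-\beta$ find $x$ with $|F(x)|\le\epsilon$ within the following numbers of evaluations:*

*1) $C\kappa\ln P+P^C$, if both norms of $\nu$ are Euclidean;*

*2) $C\kappa\ln P+9^nP^C$, for arbitrary $\nu$;*

*3) $Cn^2\kappa\ln P+P^C$, for arbitrary $\nu$.*

*Proof* We construct finite lists of norms such that every norm $\|\cdot\|_\nu$ of the required type has an approximation in the list lying between $\|\cdot\|_\nu$ and $2\|\cdot\|_\nu$. Multiplying the listed norms by 4 on $R^n$ and by 8 on $R^m$, we get a family that contains a pair satisfying (18). We keep only the pairs of distortion at most $16\rho$.

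For a Euclidean norm $\langle Bx,x\rangle^{1/2}$, round the entries of $2B$ to multiples of $\rho^{-2}/n$. The result lies between $B$ and $4B$. This gives $\ln N=O(n^2\ln(n\rho))$.

For an arbitrary norm, take a $\frac14$-net of its unit ball, in the norm itself, with at most $9^n$ points. The symmetric convex hull of the net contains $\frac34$ of the ball. Multiply the points by $\frac78$ and round them to the lattice of mesh $1/(8\rho\sqrt n)$. Rounding moves each point by at most $\frac1{16}$, so the new hull lies between half of the ball and the ball. This gives $\ln N=O(9^nn\ln(n\rho))$.

In both cases the parameter defined by (3) is polynomial in the present $P$. Run (16) with the trial values $1,2,4,\dots$ for the bound on $\|F_0\|$, stopping each run at its budget (17). The first run with a value at least $16\kappa$ succeeds with probability $1-\beta$. Summing the budgets proves 1) and 2).

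For 3), use John's theorem to choose a Euclidean norm between $n\|\cdot\|_\nu$ and $n^{3/2}\|\cdot\|_\nu$ on $R^n$, and one between $n^{3/2}\|\cdot\|_\nu$ and $n^2\|\cdot\|_\nu$ on $R^m$. This pair is admissible, and 1) applies to it. □

The number $\kappa$ can be arbitrarily large when $\zeta$ is small. In [14], the estimate in terms of $\zeta$ comes from a long first step, which uses both norms. The model of Lemma 2.4 gives us a substitute for this step.

**THEOREM 4.2** *Suppose that some admissible pair of arbitrary norms has distortion at most $\rho$, and that in this pair a solution of (1) lies within distance $\zeta\ge1$ of $x_0$. There is a method, given only $x_0,\rho,\epsilon,\beta$, which with probability at least $1-\beta$ finds $x$ with $|F(x)|\le\epsilon$ after at most*

$$\zeta^2\Big[n\Big(C_0+\ln\frac{n\rho\zeta}{\epsilon\beta}\Big)\Big]^C$$

*evaluations.*

*Proof* By doubling, we may assume that $\zeta$ is known. As in the proof of Theorem 4.1, 3), we may also assume that the pair belongs to a known family with $\ln N=O(n^2\ln(n\rho))$. This multiplies $\zeta$ and $\rho$ by $O(n^2)$. We use (3) with $\zeta$ in place of $\kappa$.

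For each pair $\nu$ of the family, choose $h_\nu$ with

$$\|h_\nu\|_\nu\le\zeta,\qquad\|F_0+J(x_0)h_\nu\|_\nu\le\tfrac12\zeta^2.$$

Let $V$ consist of the pairs for which this is possible. The admissible pair of the theorem is among them, since the displacement to the solution has these properties.

The method works in rounds. In each round, define the current pair by (14). Call $\nu\in V$ *typical* if $\operatorname{tr}(H^{-1}H_\nu)\le4n$ and $\operatorname{tr}(S^{-1}S_\nu)\le4n$. By Markov's inequality, at least half of the pairs are typical. For them, $\|\cdot\|\le2n\|\cdot\|_\nu$ in both spaces.

Build a model with center $x_0$ and scale $r=2n\zeta$. If $\nu$ is typical and smooth, then $\|\Delta_{h_\nu}J(y)h_\nu\|\le2n\zeta^2\le r^2$ for all $y$. By Lemma 2.4, 1),

$$\|(Qh_\nu)h_\nu\|\le4r^2. \tag{19}$$

If no typical pair satisfies (19), remove all typical pairs and end the round. None of them is smooth.

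Otherwise, take a typical $\nu$ satisfying (19), and put $x_1=x_0+h_\nu$. Apply (11) to the straight path from $x_0$ to $x_1$. We obtain either a witness or

$$\|F(x_1)\|\le n\zeta^2+2r^2+\omega r^2\le(\omega+3)r^2.$$

In the latter case, run the epochs of (16) from $x_1$, with the current pair and $\kappa=(\omega+3)r^2$. Their analysis needs the bound on the initial residual only in the current pair. Any witness or degeneracy met during the round is treated as in (16), and ends the round.

The admissible pair is never removed. Each unsuccessful round either halves $V$ or is counted by the proof of Lemma 3.1, which is unaffected by additional removals. So the number of rounds is polynomial. Each costs at most $P^C\zeta^2$ evaluations, and the sampling failures are bounded as before. □

## 5 Discussion

### 5.1 Comparison with deterministic schemes

For fixed $n$, $\kappa$, $\epsilon$ and $\beta$, the bounds of Section 4 are polynomial in $\ln\rho$. Let us show that randomization is necessary for this. We need two known results.

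- By [7, Theorem 3.2], for every deterministic rule making $k$ queries of values and gradients, there is $f:R^2\to[-1,1]$ such that $f$ and $f'$ are 1-Lipschitz and $|f'|\ge c/k$ at all $k$ queried points.
- By the Whitney-Glaeser theorem [5], data $(y_i,f_i,g_i)$ in $R^3$ with $|g_i-g_j|\le\alpha|y_i-y_j|$ and $|f_i-f_j-\langle g_j,y_i-y_j\rangle|\le\alpha|y_i-y_j|^2$ are the values and gradients of a function with $C\alpha$-Lipschitz gradient.

**THEOREM 5.1** *Let $n=3$, $m=1$, and let $\rho$ be large. For every deterministic method there is a function $F$ with an admissible Euclidean pair of distortion at most $\rho$, in which $\|F(x_0)\|\le3$, such that $F\ge1$ at the first $\lfloor c\rho^{1/12}\rfloor$ test points.*

*Proof* Run the method for $k$ evaluations, the first one at $x_0$, on the function $2+f(x^{(1)},x^{(2)})$, with $f$ given by the first result above. We obtain points $x_i$, values $f_i\in[1,3]$, and gradients $g_i\perp e_3$ with $c/k\le|g_i|\le1$. We shall interpolate these data by a function that has a good pair of norms.

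*1. Stretching.* There is a unit vector $\theta$ with $|\theta-e_3|\le\frac12$ and

$$|\langle\theta,x_i-x_j\rangle|\ge ck^{-2}|x_i-x_j|\quad\text{for all }i,j.$$

Indeed, each of these conditions excludes a spherical band of area $O(ck^{-2})$. Put

$$r=Ck^5,\qquad\alpha=(kr)^{-2},\qquad\Gamma=k^2/(c\alpha),\qquad B=I+(\Gamma-1)\theta\theta^T.$$

We use the variables $y=Bx$ and $s=\langle\theta,y\rangle$. Then $|x_i-x_j|\le\alpha|s_i-s_j|$. The new gradients $\hat g_i=B^{-1}g_i$ satisfy $c/k\le|\hat g_i|\le1$ and $|\langle\hat g_i,\theta\rangle|\le\alpha$. By the extension theorem, the data $(y_i,f_i,\hat g_i)$ are interpolated by a function $G$ with $C\alpha$-Lipschitz gradient.

*2. Grouping.* Order the points by $s_i$, and split them into groups at the gaps longer than $8r$. A group occupies an interval $\mathcal I$ of length at most $8kr$. Choose a member $y_i$ of the group. Let $z$ be the point on the line through $y_i$ in direction $\theta$ whose coordinate $s$ is the midpoint of $\mathcal I$.

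All members of the group lie in the open ball with center $z$ and radius $\varrho=|\mathcal I|/2+r\le5kr$. The concentric balls of radii $\varrho+2r$ have projections on the $s$-axis at mutual distances at least $2r$.

*3. A function without critical points.* Fix a unit vector $e_0\perp\theta$, and put $U(y)=\langle e_0,y\rangle-a(s)$. Here $a$ equals $\langle e_0,z\rangle$ on the projection of each larger ball, is interpolated smoothly between these projections, and is constant beyond the extreme ones. Across a gap of length $\gamma$, it changes by at most $C\alpha(\gamma+kr)$. So we can ensure $|a''|\le C/r$. Clearly $|U'|\ge1$, and $U(y)=\langle e_0,y-z\rangle$ in each larger ball.

Inside such a ball, put $v=y-z$ and $t=|v|$, and replace $U$ by $\mu(t)\langle e(t),v\rangle$. The couple $(\mu,e)$ equals $(|\hat g_i|,\hat g_i/|\hat g_i|)$ for $t\le\varrho$ and $(1,e_0)$ for $t\ge\varrho+r$. In between, $\mu$ is non-decreasing, $e$ follows a great circle, and their $j$th derivatives are $O(r^{-j})$ for $j=1,2$. The Hessian of the modified $U$ has norm at most $Ck/r$.

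Let $\varphi$ be the angle between $e(t)$ and $v$. The tangential part of the gradient has length $\mu\sin\varphi$. Since $e'\perp e$ and $t|e'|\le Ck$, its radial part has modulus at least $\mu(|\cos\varphi|-Ck\sin\varphi)$. One of the two is at least $c\mu/k$. Hence $|U'|\ge ck^{-2}$ everywhere.

*4. Restoring the data.* In each larger ball, add to $U$ the function $\chi(t)(G(y)-\langle\hat g_i,v\rangle)$. Here $\chi$ is a smooth cutoff, equal to 1 for $t\le\varrho$ and to 0 for $t\ge\varrho+r$.

On this ball, the second factor is bounded by $3+C\alpha(kr)^2\le C$. Its gradient is bounded by $C\alpha kr\le C/r$ and is $C\alpha$-Lipschitz. So the added term has gradient at most $C/r$, with Lipschitz constant $C/r^2$.

The resulting function $\hat F$ coincides with $G$ near all the points $y_i$. If the constant in $r$ is large enough, then $|\hat F'|\ge\sigma:=ck^{-2}$, and $\hat F'$ is Lipschitz with constant $Ck/r\le\sigma^2$.

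Put $F(x)=\hat F(Bx)$. The method receives the same answers from $F$ as in the original run. The pair consisting of $\sigma|Bx|$ and the absolute value is admissible. Its distortion is at most $\max\{1/\sigma,\sigma\Gamma\}\le Ck^{12}$. It remains to take $k=\lfloor c\rho^{1/12}\rfloor$. □

On these examples, the scheme of [14] with the right norms enters the region of quadratic convergence within seven iterations.

### 5.2 Implementation issues

So far we have counted only evaluations. Method (16) stores a huge family of norms, and the number $\bar k$ in (13) can be of the order of a power of $\rho$. For Euclidean norms and bounded Jacobians, both difficulties can be removed.

**THEOREM 5.2** *In the setting of Theorem 4.1, 1), assume in addition that $\|J(x)\|_\nu\le K$ for all $x$, with known $K$. Then the same bound is attained by a method using $KP^C$ arithmetic operations and standard matrix factorizations per evaluation.*

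*Proof* As before, we may assume that $\kappa$ is known. Describe a Euclidean pair by the matrices $(H,S)$ of its dual norms. The conditions "distortion at most $16\rho$" and $F_0F_0^T\preceq(16\kappa)^2S$ are convex. We run the ellipsoid method in the variables $(H,S)$. Whenever its center $(\hat H,\hat S)$ satisfies these conditions, we use the center as the current pair, with $|\cdot|_2=\|\cdot\|$.

By Lemmas 2.2 and 2.5, a failure yields one of the inequalities

$$\langle H\ell,\ell\rangle\le\tfrac18\big(\langle S\lambda,\lambda\rangle^{1/2}+\tfrac1n\operatorname{tr}(\hat H^{-1}H)\big),\qquad \langle Hs,s\rangle\ge\langle S\lambda,\lambda\rangle,$$

where $s=J(x_+)^T\lambda$. Each of them is convex, is violated at the center, and holds for all admissible pairs.

After building a model, we also check whether $\|Q(re_i)\|>8K+1$ for some orthonormal coordinate vector $e_i$. If so, we evaluate $J$ at $\bar x$ and $\bar x+re_i$. Either (10) fails, which gives a witness, or one of these Jacobians has norm above $4K$. In the latter case we abandon the epoch. The leading singular vector $\lambda$ of this Jacobian gives the violated linear inequality

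$$\langle HJ^T\lambda,J^T\lambda\rangle\le16K^2\langle S\lambda,\lambda\rangle.$$

If there is no such $e_i$, then $r\|Q\|\le\sqrt n(8K+1)$, and we can take $\bar k=O(\sqrt nK)$.

All Euclidean pairs satisfying (18) obey all these inequalities, and their set contains a ball of radius $c\rho^{-2}$. Hence the ellipsoid method makes $O(n^4\ln(n\rho))$ cuts. This bound replaces Lemma 3.1 in the proof of Theorem 3.2. The remaining operations are Gaussian sampling, least-norm solutions of linear systems, and spectral decompositions. □

Our results have several limitations. The absolute constants and the degrees of the polynomials are far too large for computations. Smoothness is assumed on the whole space, because the search in Lemma 2.2 may leave the level set used in [14]. Non-degeneracy is also assumed globally, apart from the remark after Theorem 3.2. Finally, we do not know whether the factor $\ln P$ in (17) is necessary, or whether polynomial arithmetic cost is possible without a bound on the Jacobian.
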